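# Twin completion below the detection threshold of a single mask

Claude

*Autonomous unpublished manuscript*

**Abstract**

Twin completion samples a matrix on two independent masks, computes $p$ leading singular vectors of each sample, and keeps the best aligned directions of the two subspaces. We ask whether this comparison can find a component too weak to be seen in either sample. For matrices with balanced row and column norms it can, provided $p$ is proportional to the matrix size. The threshold, the canonical angles and the accuracy are found in closed form, for any number $m$ of masks and with sparse errors of arbitrary magnitude. The squared threshold decreases as $m^{-1/2}$, whereas for bounded $p$ it does not depend on $m$. For two masks, no stable basis-independent use of the subspaces is more accurate.

**Keywords** Matrix completion · Canonical angles · Low rank plus sparse · Spiked random matrices

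**Mathematics Subject Classification** 15A83 · 60B20 · 65F55

## 1 Introduction

Matrix completion seeks a low-rank matrix $X\in\mathbb R^{n\times n}$ from its elements on a random mask $\Omega$ of density $\rho$. Many fast methods, such as singular value projection [2], start from a truncated SVD of $\rho^{-1}\mathcal P_\Omega(X)$, where $\mathcal P_\Omega$ zeroes the elements outside $\Omega$. This operation has two weak points. One large erroneous element can take over the leading singular vector, which is usually prevented by elementwise thresholding [3]. Also, a component whose singular value is $\theta$ times the noise level is lost when $\theta\le1$ [4, 5].

Petrov and Zamarashkin [1] proposed 'Twin Completion' for ill-conditioned matrices with sparse errors. Its central step, called the *twin step* below, keeps $p$ singular vectors for each of two masks and selects the leading canonical vectors of the two subspaces. In their analysis each sample already has singular vectors close to those of $X$. The remaining vectors are a reserve for the errors, and their near orthogonality is taken as a hypothesis [1, Assumptions 4.1, 4.2].

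This paper asks whether the reserve itself carries information. *How weak may a component be and still be found by the twin step, and can it be invisible in each mask separately?*

Similar steps occur in data integration and distributed PCA [6, 7]. The closest exact result known to us is due to Baharav, Nicol, Irizarry and Ma [8, Corollary 1]: if one singular vector is kept from each of $m$ equally noisy square matrices, the threshold stays at $\theta=1$ for every $m$. Chandak and Yun [9] find a transition for the distance between the subspaces of two halves of a sample, which lies above the full-sample threshold. The bounds of [10] allow an overestimated rank, but require a signal above the noise norm. Angles between purely random subspaces follow Wachter's law [11], and its outliers in Gaussian canonical correlation analysis are described in [12].

Our main result answers the question for matrices with balanced row and column norms. Let $p/n\to\alpha$, and let $q$ be the fraction of the energy of a true singular vector that lies in one computed subspace. It is an elementary function of $\alpha$ and $\theta$. With $m$ masks, the vector is found exactly when
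$$(m-1)(q-\alpha)^2>\alpha(1-\alpha).\tag{1}$$
For two masks, the cosine of its canonical angle then tends to
$$q-\alpha+\frac{\alpha(1-\alpha)}{q-\alpha}.$$
Two masks with $p\approx0.011n$ reach $\theta^2\approx0.80$, and many masks reach $\theta^2\approx1.15/\sqrt m$. Errors of any magnitude add at most one spurious direction for each row corrupted in more than one mask.

The limiting measure below is a conditionally free convolution [13]. Cébron and Gilliers [14] obtained such limits, in moments, for matrices rotated at random around a common vector. Outliers caused by spikes in independent positions are treated in [15]. Here the spike is shared, the noise is sparse and not rotation invariant, and the errors are unbounded. Our probabilistic input is the work of Brailovskaya and van Handel [16].

Section 2 collects the tools, and Section 3 solves a limiting operator model. Section 4 reduces the twin step to this model, proves the main theorem and examines its sharpness. Section 5 gives numerical values of the threshold.

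## 2 Required concepts

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\lambda_1\ge\lambda_2\ge\dots$ are eigenvalues. By $o(1)$ we denote a number, or an operator in norm, that tends to zero in probability as $n\to\infty$. 'With high probability' (w.h.p.) means with probability tending to one.

### 2.1 Sums of projectors

Let $P_1,P_2$ be orthogonal projectors of rank $p$, with canonical angles $\phi_1\le\dots\le\phi_p$. The $p$ leading eigenvalues of $P_1+P_2$ are $1+\cos\phi_j$, with the bisectors of the canonical pairs as eigenvectors. Every eigenvalue in $(0,1)$ has the form $1-\cos\phi_j$. Accordingly, the twin step for $m$ masks is defined as the computation of the leading eigenvectors of $P_1+\dots+P_m$.

The *dilation* of $Y$ is $M=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix}$. For an even function $f$,
$$f(M)=f(\sqrt{YY^*})\oplus f(\sqrt{Y^*Y}).$$

### 2.2 Free semicircular operators

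Let $\mathcal F$ be the Hilbert space with orthonormal basis $\delta_w$, indexed by the finite words in the letters $1,\dots,m$. The empty word is the *root*, and $\delta:=\delta_\varnothing$. Put
$$s_a\delta_w=\delta_{aw}+\delta_{w'},\tag{2}$$
where the second term is present only if $w=aw'$. For a noncommutative polynomial $F$, let $\tau(F)=(F(s)\delta,\delta)$. Bożejko's inequality (see [17, Sect. 5.3]) gives, for any number of letters,
$$\|F(s)\|\le(\deg F+1)^{3/2}\|F(s)\delta\|.\tag{3}$$

An *$a$-ray* is a sequence $w,aw,aaw,\dots$ whose initial word $w$ does not begin with $a$. The $a$-rays partition the words. On each of them $s_a$ acts as the adjacency operator $L_0$ of the half-line $\{0,1,2,\dots\}$. The root is the initial word of $m$ rays. Any other word is the initial word of $m-1$ rays and a later word of exactly one.

**Definition 2.1** (*Noise family*) Independent symmetric random matrices $H_1,\dots,H_m$ of size $2n$ form a noise family if their elements on and above the diagonal are independent and centred, have variances $O(1/n)$, are bounded by a deterministic $o(\log^{-2}n)$, and $\|\mathbb EH_a^2-I\|\to0$.

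**Theorem 2.1** ([16], strong asymptotic freeness and sharp matrix concentration)

1. *For a noise family and every polynomial $F$, we have $\frac1{2n}\operatorname{tr}F(H)\to\tau(F)$ and $\|F(H)\|\to\|F(s)\|$ in probability.*
2. *Let $G$ be a sum of independent centred symmetric $d\times d$ matrices of norm at most $R_0$. Let $\sigma^2=\|\mathbb EG^2\|$, and let $v^2$ be the norm of the covariance matrix of the elements of $G$. Then, with a universal constant $C$,*
$$\mathbb E\|G\|\le2\sigma+C\big(\sqrt{v\sigma}\log^{3/4}d+R_0^{1/3}\sigma^{2/3}\log^{2/3}d+R_0\log d\big).$$

### 2.3 Perturbations of matrix functions

A smooth even function that is constant outside a bounded interval will be called *admissible*. The next bounds do not involve $\|A\|$, which is what permits arbitrarily large errors. The first is standard, and the second uses the method of [18].

**Lemma 2.1** *Let $f$ be admissible. For bounded self-adjoint $A,A'$ and bounded $J$,*
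$$\|Jf(A)-f(A')J\|\le C_f\|JA-A'J\|.$$
*For a symmetric matrix $A$ and an invertible matrix $K$,*
$$\|f(KAK^*)-f(A)\|_F\le C_f\big(\|K-I\|_F+\|K^{-1}-I\|_F\big).$$

*Proof* The first bound follows from Fourier inversion for $f-f(\infty)$ and the Duhamel estimate $\|Je^{itA}-e^{itA'}J\|\le|t|\,\|JA-A'J\|$.

For the second, let $Ax=\lambda x$ and $KAK^*y=\lambda'y$. Then $\lambda(y,Kx)=\lambda'(y,K^{-*}x)$, so
$$(\lambda'-\lambda)(y,x)=\lambda\,(y,(K-I)x)-\lambda'(y,(K^{-*}-I)x).$$
The corresponding element of $f(KAK^*)-f(A)$ is $(f(\lambda')-f(\lambda))(y,x)$. Admissibility gives
$$|f(\lambda')-f(\lambda)|\max(|\lambda|,|\lambda'|)\le C_f|\lambda'-\lambda|.$$
It remains to sum the squares over two orthonormal eigenbases. □

## 3 The limiting model

One mask is modelled by the operator $L_\theta=L_0+\theta e_0e_0^*$. Its spectral measure $\mu_\theta$ at $e_0$ has Stieltjes transform $g/(1-\theta g)$, where $x=g+1/g$ and $|g|<1$. Hence, for $\theta\ge0$, it has the density
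$$\frac{\sqrt{4-x^2}}{2\pi(1-\theta x+\theta^2)},\qquad|x|<2,$$
and, if $\theta>1$, an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$. The measure $\mu_{-\theta}$ is its reflection.

Given $\alpha\in[0,1)$, define $t\in[0,\pi)$, a cut level $c$, and the captured energy $q$ by
$$\alpha=\frac{t-\sin t}\pi,\qquad c=2\cos\frac t2,\qquad q(\alpha,\theta)=\mu_\theta\{|x|>c\},\qquad q(\alpha,\infty)=1.$$
In particular, $q(0,\theta)=\max(0,1-\theta^{-2})$.

**Lemma 3.1** (Captured energy) *For $\alpha>0$ and $0<\theta<\infty$,*
$$q(\alpha,\theta)=\frac{t-(\theta^{-2}-1)A}{\pi},\qquad A=\operatorname{arccot}\frac{1-\theta^2\cos t}{\theta^2\sin t}\in(0,\pi).\tag{4}$$
*This function increases strictly from $q(\alpha,0)=\alpha$ to $1$.*

*Proof* Put $y=\theta^2$ and $\Delta(s)=1-2y\cos s+y^2$. Adding the densities at $\pm x$ and substituting $x=2\cos(s/2)$ gives
$$1-q=\frac{1+y}\pi\int_t^\pi\frac{1-\cos s}{\Delta(s)}\,ds.$$
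Since $\partial_tA=(y\cos t-y^2)/\Delta(t)$, formula (4) has the same derivative in $t$, and both expressions give $q\to1$ as $t\to\pi$. Next,
$$\pi\,\partial_yq=\frac A{y^2}-\frac{(1-y)\sin t}{y\Delta(t)}>0,$$
because $A\ge\sin A=y\sin t/\sqrt{\Delta(t)}$ and $\sqrt{\Delta(t)}>1-y$. The two limits follow from (4). □

Now let $m\ge2$ and $0\le\alpha<1-1/m$. Place an orthogonal projector on every ray of $\mathcal F$. Suppose that its diagonal element at the initial word equals $q_a$ for the root $a$-ray, and equals $\alpha$ for every ray not starting at the root. The sum $\mathcal T$ of these projectors will be called a *tree operator*. It satisfies $0\le\mathcal T\le m$. Define
$$\zeta_0=\sqrt{(m-1)\alpha(1-\alpha)},\qquad z(\zeta)=1+(m-2)\alpha+\zeta+\frac{\zeta_0^2}\zeta,\qquad z_\pm=1+(m-2)\alpha\pm2\zeta_0.$$
The restriction on $\alpha$ gives $\zeta_0\ge\alpha$. For $\zeta>\zeta_0$ put
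$$\omega=\zeta+1-\alpha>1,\qquad h_q=\frac{q\omega}{\omega-1+q}\le1,\qquad\text{so that}\quad z(\zeta)=\omega+(m-1)h_\alpha.$$

The next lemma, in the spirit of the variational norm formulas of [19], shows that one mask alone cannot create an outlier.

**Lemma 3.2** (Ray inequality) *The quadratic form of a tree operator is at most $z_+$ on unit vectors orthogonal to $\delta$. If at most one $q_a$ differs from $\alpha$, then $\mathcal T\le z_+$.*

*Proof* Let $Q$ be a projector with $(Qe_0,e_0)=q$. Then
$$((\omega-Q)^{-1}e_0,e_0)=\frac q{\omega-1}+\frac{1-q}\omega=\frac1{\omega-h_q}.$$
By the Cauchy–Schwarz inequality, $\omega-Q\ge(\omega-h_q)e_0e_0^*$, that is,
$$Q\le h_qe_0e_0^*+\omega(I-e_0e_0^*).$$
Summation over all rays gives
$$\mathcal T\le z(\zeta)(I-\delta\delta^*)+\Big(\sum_ah_{q_a}\Big)\delta\delta^*.$$
If at most one $q_a$ differs from $\alpha$, the last coefficient is at most $1+(m-1)h_\alpha\le z(\zeta)$. Now let $\zeta\downarrow\zeta_0$. □

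For $q\in[\alpha,1]$ put $\zeta_*=(m-1)(q-\alpha)$. Condition (1) means $\zeta_*>\zeta_0$. When it holds, define
$$z_*(\alpha,q)=z(\zeta_*),\qquad b(\alpha,q)=\frac m{m-1}\cdot\frac{\zeta_*^2-\zeta_0^2}{(\zeta_*-\alpha)(\zeta_*+1-\alpha)}.\tag{5}$$
Otherwise set $z_*=z_+$ and $b=0$. The function $z_*$ is continuous, and it is strictly increasing in $q$ where (1) holds.

**Lemma 3.3** (Spectrum at the root) *Let $q_1=\dots=q_m=q\ge\alpha$. The spectral measure $\eta_{\alpha,q}$ of $\mathcal T$ at $\delta$ has Stieltjes transform*
$$G_{\alpha,q}(z(\zeta))=\frac{\zeta(\zeta+q-\alpha)}{(\zeta-\alpha)(\zeta+1-\alpha)(\zeta-\zeta_*)},\qquad|\zeta|>\zeta_0.\tag{6}$$
*Its only possible nonzero atom is at $z_*$ and has mass $b$. Moreover $\mathcal T\le z_*$, and $z_*\in\operatorname{supp}\eta_{\alpha,q}$ unless $\alpha=q=0$.*

*Proof* Take real $\zeta>\zeta_0$. For a ray with projector $Q$ and diagonal element $q'$, set
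$$\xi=\frac{(\omega-1)e_0+Qe_0}{\omega-1+q'}.$$
Then $\xi_0=1$, $(Q\xi)_0=h_{q'}$, and $(Q\xi)_i=\omega\xi_i$ for $i\ge1$. Also
$$\sum_{i\ge1}\xi_i^2=\frac{q'(1-q')}{(\omega-1+q')^2}.$$
Define $\psi$ recursively: $\psi_\varnothing=1$, and on a ray with initial word $w$ it equals $\psi_w\xi$. Summing over successive generations of rays gives for $\|\psi\|^2$ a geometric series with ratio $\zeta_0^2/\zeta^2<1$. By construction,
$$(z(\zeta)-\mathcal T)\psi=(z(\zeta)-mh_q)\delta.$$
Thus $G_{\alpha,q}=1/(z(\zeta)-mh_q)$ for large $\zeta$, and expansion gives (6). The formula extends by analytic continuation, since $z$ maps $|\zeta|>\zeta_0$ conformally onto $\mathbb C\setminus[z_-,z_+]$.

Let $\alpha>0$. Then $\alpha<\zeta_0$, so the only possible poles in $|\zeta|>\zeta_0$ are $\alpha-1$, where $z=0$, and $\zeta_*$. The residue at the latter, in the variable $z$, is $b$. On the circle $|\zeta|=\zeta_0$, the function (6) can have only simple poles at $\pm\zeta_0$. These are inverse square root singularities in $z$, so $[z_-,z_+]$ contains no atoms.

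If also $q<1$, then $h_q$ is a nonconstant real Möbius function of $\zeta$. Hence $G_{\alpha,q}$ is nonreal at the nonreal points of the circle, and $[z_-,z_+]$ lies in the support. If $q=1$, then (1) holds. In both cases $z_*$ belongs to the support.

For $\alpha=0$, the claims about the measure follow from
$$G_{0,q}(z)=\frac{z-1+q}{z(z-1-(m-1)q)}.$$

Finally, by Lemma 3.2, the spectral subspace of $\mathcal T$ above $z_+$ meets $\delta^\perp$ trivially. If it is nonzero, it is spanned by one eigenvector, which produces an atom of $\eta_{\alpha,q}$. Its eigenvalue is therefore $z_*$. □

By Lemma 3.1, condition (1) with $q=q(\alpha,\theta)$ is equivalent to $\theta>\theta_c$ for a unique $\theta_c=\theta_c(m,\alpha)\in(0,\infty)$. Note that $\theta_c(m,0)=1$.

**Corollary 3.1** (Gain from extra vectors) *For every $m\ge2$ and all sufficiently small $\alpha>0$, we have $\theta_c(m,\alpha)<1$. For fixed $\alpha\in(0,1)$,*
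$$\lim_{m\to\infty}\sqrt m\,\theta_c^2(m,\alpha)=\frac{\pi\sqrt{\alpha(1-\alpha)}}{\sin t\,(1-\cos t)}.\tag{7}$$

*Proof* By (4), $q(\alpha,1)-\alpha=\pi^{-1}\sin t$, whereas $\sqrt\alpha=O(t^{3/2})$. This gives the first claim. The second follows from the expansion $q-\alpha=\pi^{-1}\theta^2\sin t\,(1-\cos t)+O(\theta^4)$. □

## 4 The twin step with sparse errors

### 4.1 Problem setting

Fix $m\ge2$ and $r\ge1$. Let $X=\sum_j\sigma_ju_jv_j^*$ be the SVD of a deterministic matrix depending on $n$, and let $U=[u_1,\dots,u_r]$.

The masks $\Omega_1,\dots,\Omega_m$ contain each position with probability $\rho\le1/2$. The set $\Lambda$ of erroneous positions contains each position with probability $\beta/n$. All these choices are independent, and $\rho,\beta$ may depend on $n$. The error $\hat S$ is any matrix supported on $\Lambda$, and its values may depend on $X$ and on the masks. Put
$$Y_a=\rho^{-1}\mathcal P_{\Omega_a}(X+\hat S),\qquad\nu^2=\frac{1-\rho}{\rho n}\|X\|_F^2.$$
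The number $\nu$ is the level of the sampling noise. Let $P_a$ project onto $p$ leading left singular vectors of $Y_a$, and let
$$T=P_1+\dots+P_m.$$
Right singular vectors are treated by transposition. Denote by $N$ the number of rows that meet at least two of the sets $\Omega_a\cap\Lambda$.

The following conditions are assumed.

- **(A1)** $\max|X_{ij}|=O(\|X\|_F/n)$, and all rows and columns of $X$ have squared norm $(1+o(1))\|X\|_F^2/n$, uniformly.
- **(A2)** $\rho n/\log^4n\to\infty$ and $\beta\rho\to0$.
- **(A3)** $\sigma_j/\nu\to\theta_j\in[0,\infty]$ for $j\le r$, and $\sigma_{r+1}/\nu\to0$.
- **(A4)** $p/n\to\alpha\in[0,1-1/m)$, and $p\ge r+\max_a|\Omega_a\cap\Lambda|$ w.h.p.

The last inequality is automatic when $\alpha>0$. Condition (A1) holds, for example, for a matrix of bounded rank whose singular vectors have elements $\pm n^{-1/2}$. For such a matrix, a finite positive $\theta_j$ means $\sigma_1/\sigma_j\asymp\sqrt{\rho n}$, so the problem is ill-conditioned.

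### 4.2 Reduction to the limiting model

**Lemma 4.1** (Small subspaces) *Let $H$ be a noise family, and let $\Pi$ be an independent orthogonal projector of rank $o(n)$. Then $\Pi F(H)\Pi=\tau(F)\Pi+o(1)$ for every polynomial $F$.*

*Proof* Fix $k$. Split the positions $i\le j$ into $k$ classes, each carrying a fraction $1/k+o(1)$ of the variance of every row of every $H_a$. A random assignment has this property by Hoeffding's inequality, so such a splitting exists. Then $H_a=k^{-1/2}\sum_lH_{a,l}$, where the $mk$ matrices $H_{a,l}$ form a noise family.

Substitute $s_a=k^{-1/2}\sum_ls_{a,l}$ into $F$. By (2), $(F(s)-\tau(F))\delta$ is a linear combination, with coefficients independent of $k$, of the vectors
$$k^{-i/2}\sum_{l_1,\dots,l_i}\delta_{(a_1,l_1)\dots(a_i,l_i)},\qquad1\le i\le\deg F.$$
The terms with a repeated index $l$ have total norm $O(k^{-1/2})$. Each remaining basis vector equals $s_{a_1,l_1}\cdots s_{a_i,l_i}\delta$. Consequently $F-\tau(F)=F'+F''$, where $F'$ is a combination of nonconstant monomials without repeated variables, and $\|F''(s)\delta\|=O(k^{-1/2})$. By (3) and Theorem 2.1,
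$$\|F''(H)\|\le O(k^{-1/2})+o(1).$$

Each monomial of $F'$ contributes $\Pi H_{a,l}A$, where $A$ is independent of $H_{a,l}$, has rank $o(n)$, and has bounded norm w.h.p. Condition on $\Pi$ and $A$, and apply part 2 of Theorem 2.1 to the dilation of this product. The variance bound gives $\|\mathbb EH_{a,l}BH_{a,l}\|=O(\operatorname{tr}B/n)$ for $B\ge0$. Taking $B=AA^*$ and $B=\Pi$ yields $\sigma=o(1)$. Also $v=O(n^{-1/2})$ and $R_0=o(\log^{-2}n)$. Hence $\Pi F'(H)\Pi=o(1)$, and it remains to let $k\to\infty$. □

The next lemma uses a smooth partition of unity, as in the IMS localization formula, to separate the part of the space that a small subspace can influence.

**Lemma 4.2** (Embedding) *Let $H$ be a noise family, and let $\mathcal E\subset\mathbb R^{2n}$ be an independent subspace of dimension $o(n)$. W.h.p. there is an isometry $J:\mathbb R^{2n}\to(\mathcal F\otimes\mathcal E)\oplus\mathbb R^{2n}$ such that*
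$$Je=\delta\otimes e\quad(e\in\mathcal E),\qquad JH_a=\big((s_a\otimes I)\oplus H_a\big)J+o(1).$$
*For every symmetric $B$ with range in $\mathcal E$, the identity $JB=((\delta\delta^*\otimes B)\oplus0)J$ holds exactly.*

*Proof* Define polynomials by $W_\varnothing=1$ and $x_aW_w=W_{aw}+W_{w'}$, with the convention of (2). Then $W_w(s)\delta=\delta_w$. Fix $\ell$, and put
$$V_0(\delta_w\otimes e)=W_w(H)e,\qquad|w|\le\ell.$$
Lemma 4.1 gives $V_0^*V_0=I+o(1)$. Project the images of the nonempty words onto $\mathcal E^\perp$ and take the polar factor. This produces an isometry $V=V_0+o(1)$ with $V(\delta\otimes e)=e$. Extend it by zero to longer words. By the recursion, $H_aV=Vs_a+o(1)$ on words of length less than $\ell$.

Let $\chi_1$ and $\chi_2$ multiply $\delta_w$ by $\cos\frac{\pi|w|}{2\ell}$ and $1-\sin\frac{\pi|w|}{2\ell}$, respectively, if $|w|<\ell$, and by zero otherwise. Set
$$Jx=(\chi_1V^*x,\ x-V\chi_2V^*x).$$
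Since $\chi_1^2+(1-\chi_2)^2=1$, this is an isometry, and $Je=\delta\otimes e$. Both multipliers commute with $s_a$ up to $O(1/\ell)$, so
$$H_aV\chi_i=V\chi_is_a+O(1/\ell)+o(1).$$
These relations and their adjoints give the claim for $H_a$ with an additional error $O(1/\ell)$. Let $\ell\to\infty$ sufficiently slowly with $n$. The last claim follows from $(\delta\delta^*\otimes B)\oplus0=JBJ^*$. □

Let $M_a$ and $B_a$ be the dilations of $Y_a/\nu$ and $\mathcal P_{\Omega_a}(\hat S)/(\rho\nu)$. Let $R_a\subset\{1,\dots,2n\}$ index the rows and columns that meet $\Omega_a\cap\Lambda$. Put $R=\bigcup_aR_a$ and $\theta_{j,n}=\sigma_j/\nu$.

**Lemma 4.3** (Reduction) *There are a noise family $H$ and orthonormal systems $u_j'=u_j+o(1)$, $v_j'=v_j+o(1)$, $j\le r$, vanishing on $R$, with the following property. Let $x_j^\pm=(u_j',\pm v_j')/\sqrt2$, and let $J$ be the isometry of Lemma 4.2 for $\mathcal E=\operatorname{span}\{x_j^\pm\}\oplus\mathbb R^R$. Then, for admissible $f$ and uniformly in $\hat S$,*
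$$Jf(M_a)=f(\hat M_a)J+o(1),$$
$$\hat M_a=\bigoplus_{j,\pm}(s_a\pm\theta_{j,n}\delta\delta^*)\ \oplus\ (s_a\otimes I+\delta\delta^*\otimes B_a)\ \oplus\ H_a.\tag{8}$$
*The blocks act on $\mathcal F\otimes x_j^\pm$, $\mathcal F\otimes\mathbb R^R$ and $\mathbb R^{2n}$, respectively.*

*Proof* Obtain $\Omega_a'$ from $\Omega_a$ by drawing the positions in $\Lambda$ afresh. The new masks have the original law and are independent of $R_1,\dots,R_m$. Let $H_a$ be the dilation of $(\rho^{-1}\mathcal P_{\Omega_a'}(X)-X)/\nu$. The elements have variances $nX_{ij}^2/\|X\|_F^2$ and size $O((\rho n)^{-1/2})$. By (A1) and (A2), $H$ is a noise family.

W.h.p. the resampling changes at most $\log n$ positions in each row and column, so it changes the noise by $o(1)$ in norm. Together with (A3), this gives
$$M_a=H_a+D+B_a+o(1),\tag{9}$$
where $D$ is the dilation of $\sum_{j\le r}\theta_{j,n}u_jv_j^*$.

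Each index belongs to $R$ with probability at most $m\beta\rho\to0$. By Markov's inequality, $|R|=o(n)$, and the restrictions of $u_j,v_j$ to $R$ are $o(1)$. Zeroing these coordinates and orthonormalizing gives $u_j',v_j'$. The matrix
$$K=\Big(I+\sum_j(u_j-u_j')u_j'^*\Big)\oplus\Big(I+\sum_j(v_j-v_j')v_j'^*\Big)$$
fixes $\mathbb R^R$ and satisfies $\|K-I\|_F=o(1)$. Therefore
$$M_a=K(H_a+D'+B_a+o(1))K^*,\qquad D'=\sum_{j,\pm}\pm\theta_{j,n}x_j^\pm(x_j^\pm)^*.$$
Lemma 2.1 gives $f(M_a)=f(H_a+D'+B_a)+o(1)$. Lemma 4.2 gives $J(H_a+D'+B_a)=\hat M_aJ+o(1)$. One more application of Lemma 2.1 proves the claim. None of the error bounds depends on the values of $\hat S$. □

### 4.3 The threshold

For $j\le r$, let $\eta_j,z_j,b_j$ denote $\eta_{\alpha,q}$, $z_*(\alpha,q)$, $b(\alpha,q)$ at $q=q(\alpha,\theta_j)$. Put $z_{r+1}=z_+$.

**Theorem 4.1** (Twin threshold) *Under (A1)–(A4), the following statements hold in probability, uniformly in $\hat S$.*

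1. *For every continuous $g$, $\;U^*g(T)U\to\operatorname{diag}\big(\int g\,d\eta_j\big)$.*
2. *$\lambda_j(T)\ge z_j-o(1)$ for $j\le r$, and $\lambda_{j+N}(T)\le z_j+o(1)$ for $j\le r+1$.*
3. *If $\theta_j\le\theta_c$, the leading unit eigenvectors $y_i$ of $T$ satisfy $\max_{i\le p}|(y_i,u_j)|\to0$.*
4. *If $\beta(\beta+1)\rho^2n\to0$, then $N=0$ w.h.p. and $\lambda_j(T)\to z_j$ for $j\le r$. If, in addition, $\theta_j>\theta_c$ and $\theta_j$ differs from the other $\theta_i$, then*
$$(y_j,u_j)^2\to b_j>0.$$

*Proof* We enclose $T$ between two sums of smooth matrix functions and apply Lemma 4.3 to both.

*Enclosure.* Let $c$ be the cut level of $\alpha$, and fix a small $\varepsilon>0$. Choose admissible functions with
$$\mathbf 1_{|x|>c+2\varepsilon}\le f_-\le\mathbf 1_{|x|>c+\varepsilon},\qquad\mathbf 1_{|x|>c-\varepsilon}\le f_+\le\mathbf 1_{|x|>c-2\varepsilon}.$$
In (9), $D+B_a$ has rank $o(n)$, so the eigenvalue distribution of $M_a$ tends to $\mu_0$. Hence, w.h.p., at least $p$ singular values of $Y_a/\nu$ exceed $c-\varepsilon$, and at most $p$ exceed $c+\varepsilon$. When $\alpha=0$, the second fact follows instead from $\|H_a\|\to2$ and (A4).

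Let $T'$ be the analogue of $T$ for right singular vectors. Then
$$F_-\le T\oplus T'\le F_+,\qquad F_\pm=\sum_af_\pm(M_a).\tag{10}$$
By Lemma 4.3, $JF_\pm=\hat F_\pm J+o(1)$, where $\hat F_\pm=\sum_af_\pm(\hat M_a)$. Put
$$\alpha^\pm=\mu_0\{|x|>c\mp2\varepsilon\},\qquad q_j^\pm=\mu_{\theta_{j,n}}\{|x|>c\mp2\varepsilon\}.$$
The operator $s_a+\theta\delta\delta^*$ acts as $L_\theta$ on the root $a$-ray and as $L_0$ on the other $a$-rays. Thus the two blocks of $\hat F_+$ with index $j$ are bounded above by tree operators with parameters $(\alpha^+,q_j^+)$. The same blocks of $\hat F_-$ are bounded below by tree operators with parameters $(\alpha^-,q_j^-)$. No $\mu_\theta$ has an atom at $\pm c$, so both pairs tend to $(\alpha,q(\alpha,\theta_j))$ as $n\to\infty$ and then $\varepsilon\to0$.

*Statement 1.* For $z>m$, the function $(z-x)^{-1}$ is operator monotone on $[0,m]$. Also $J(u_j,0)=\delta\otimes(x_j^++x_j^-)/\sqrt2+o(1)$. By (10) and Lemma 3.3,
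$$\operatorname{diag}G_{\alpha^-,q_j^-}(z)-o(1)\ \le\ U^*(z-T)^{-1}U\ \le\ \operatorname{diag}G_{\alpha^+,q_j^+}(z)+o(1).$$
Formula (6) is continuous in the parameters, so statement 1 holds for $g(x)=(z-x)^{-1}$. Linear combinations of these functions are dense in $C[0,m]$.

*Statement 2, lower bound.* If $\alpha=q(\alpha,\theta_j)=0$, then $z_j=1$, and the bound follows from $T\ge P_1$. Otherwise take $g(x)=\max(0,x-z_j+\varepsilon)$. For $i\le j$, the support of $\eta_i$ contains $z_i\ge z_j$, so $\int g\,d\eta_i>0$. By statement 1, $\operatorname{rank}g(T)\ge j$ w.h.p., which means $\lambda_j(T)>z_j-\varepsilon$.

*Statement 2, upper bound.* Let $\bar z$ be the value of $z_+$ at $\alpha^+$. Consider unit vectors $x\in\mathbb R^n$ that are orthogonal to $u_1',\dots,u_{j-1}'$ and vanish on the $N$ repeatedly corrupted rows. These are at most $j-1+N$ linear conditions. The vector $J(x,0)$ is orthogonal to $\delta\otimes x_i^\pm$ for $i<j$. It is also orthogonal to $\delta\otimes e_k$ whenever $k$ lies in two of the sets $R_a$. We bound the form of $\hat F_+$ on this vector block by block.

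- In the signal blocks with $i<j$, Lemma 3.2 gives the bound $\bar z$. In those with $i\ge j$, Lemma 3.3 gives $z_*(\alpha^+,q_i^+)$.
- In the error block, the subspace $(\text{root }a\text{-ray})\otimes\mathbb R^{R_a}$ is invariant under $\hat M_a$, and on its complement $\hat M_a=s_a\otimes I$. On that subspace, bound $f_+(\hat M_a)$ by the identity. The whole block is then bounded by a direct sum of tree operators, one for each $k\in R$, with $q_a=1$ if $k\in R_a$ and $q_a=\alpha^+$ otherwise. For each $k$, either only one $q_a$ is exceptional or our vector vanishes at the root. Lemma 3.2 gives the bound $\bar z$ in both cases.
- In the last block, Theorem 2.1 and polynomial approximation give $\|\sum_af_+(H_a)\|\to\|\sum_af_+(s_a)\|$. This limit is at most $\bar z$ by Lemma 3.2.

Thus $(Tx,x)$ is at most the largest of these bounds plus $o(1)$. The minimax principle and the limit $\varepsilon\to0$ prove the claim.

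*Statement 3.* The $p$ leading eigenvalues lie in $[1,m]$, where $\eta_j$ has no atoms. Cover this interval by finitely many intervals whose closures have arbitrarily small $\eta_j$-mass, and apply statement 1.

*Statement 4.* Two given masks see the same error in a given row with probability at most $\beta\rho^2$. They see two different errors there with probability at most $\beta^2\rho^2$. Hence
$$\mathbb EN\le\binom m2\beta(\beta+1)\rho^2n\to0,$$
and statement 2 gives the eigenvalue limits. Under the additional condition, $z_j$ differs from all other $z_i$, $i\le r+1$. Take $g$ equal to one near $z_j$ and with sufficiently small support. Then $g(T)=y_jy_j^*$ w.h.p. and $\int g\,d\eta_j=b_j$. □

The noise enters the proof only through Definition 2.1. After truncation of the elements, the theorem therefore also covers independent Gaussian perturbations of a common low-rank square matrix. At $\alpha=0$ and $\theta>1$, formula (5) becomes $b=1-1/(m\theta^2-m+1)$, in agreement with [8, Corollary 1].

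For $m=2$, $p=o(n)$ and $N=0$, statement 2 shows that all canonical angles after the first $r$ tend to $\pi/2$. This is the orthogonality that Assumptions 4.1 and 4.2 of [1] are meant to provide.

### 4.4 Sharpness

In this subsection $m=2$. We first show that the threshold cannot be lowered by a better use of the same subspaces.

A *basis-independent rule* assigns to $(P_1,P_2)$ a possibly random unit vector $y$, in such a way that conjugating both projectors by an orthogonal matrix conjugates the law of $yy^*$ by that matrix. The rule is *stable* if $y=y^{(1)}+y^{(2)}$, where $y^{(a)}\in\operatorname{range}P_a$ and $\|y^{(a)}\|\le C$ for a constant $C$. The twin step, with ties resolved uniformly at random, has both properties.

**Theorem 4.2** (Optimality) *Under (A1)–(A4), every stable basis-independent rule satisfies*
$$\limsup\mathbb E(y,u_j)^2\le b_j,\qquad j\le r.$$
*If $\theta_1<\infty$ and $N=0$ w.h.p., stability is not needed.*

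*Proof* Let $\Pi'$ be the spectral projector of $T$ for $(0,\varepsilon]$. Since $\Pi'P_a\Pi'\le\varepsilon$, a stable rule has $\|\Pi'y\|\le2C\sqrt\varepsilon$. In the second case $\lambda_1(T)\to z_1<2$, so $\Pi'=0$ w.h.p. for small $\varepsilon$ by Section 2.1. It thus suffices to bound $\mathbb E(y,u)^2$ for $u=(I-\Pi')u_j$.

The matrix $(T-I)^2=I-(P_1-P_2)^2$ commutes with both projectors. Partition $[0,1]$ into $k$ equal intervals, and let $\Pi_1,\dots,\Pi_k$ be the corresponding spectral projectors of $|T-I|$ on $(\ker T)^\perp$. Both subspaces are preserved by a sign change on the range of any $\Pi_i$, and by any orthogonal transformation of $\ker T$. Hence the conditional expectation of $yy^*$ given the data is block diagonal, is scalar on $\ker T$, and has trace one. It follows that
$$\mathbb E[(y,u)^2\mid\text{data}]\le\max_i\|\Pi_iu\|^2+\frac1{n-2p}.$$
Each $\Pi_i$ corresponds to two intervals of length $1/k$ in the spectrum of $T$. The only possible atom of $\eta_j$ in $[\varepsilon,2]$ has mass $b_j$. By statement 1 of Theorem 4.1, the right side is therefore at most $b_j$ in the limit $n\to\infty$, followed by $k\to\infty$. □

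Next, the shift by $N$ in Theorem 4.1 is asymptotically exact. For constant $\beta$, it becomes relevant at $\rho\asymp n^{-1/2}$, as the birthday estimate in [1] suggests.

**Proposition 4.1** (Shared corrupted rows) *Assume (A1)–(A4) and $\beta(\beta+1)\rho^2n\to\infty$. Then $N=(1+o(1))\beta(\beta+1)\rho^2n$. For suitable error values, both subspaces contain, up to $o(1)$, a common coordinate subspace of dimension $(1-o(1))N$.*

*Proof* Rows are independent, and each is counted in $N$ with probability
$$1-2\Big(1-\frac{\beta\rho}n\Big)^n+\Big(1-\frac{\beta(2\rho-\rho^2)}n\Big)^n=(1+o(1))\beta(\beta+1)\rho^2.$$
This proves the first claim.

Let $A_a$ be the indicator matrix of $\Omega_a\cap\Lambda$, and give every error the same value $k$. As $\operatorname{rank}A_a\le p$, the norm $\|(I-P_a)Y_a\|=\sigma_{p+1}(Y_a)$ stays bounded when $k\to\infty$ with the other data fixed. Thus $(I-P_a)A_a\to0$.

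In a row $i$ counted in $N$, choose one error from each mask. If each is the only error of its mask in its column, then $e_i$ is a column of both $A_1$ and $A_2$. Conditionally on row $i$, this fails with probability at most $2\beta\rho\to0$. Hence it holds for $(1-o(1))N$ rows, and it remains to take $k$ large enough. □

Finally, the balance condition in (A1) cannot be replaced by incoherence.

**Proposition 4.2** (One heavy row) *Let the first row of $X$ consist of twos and the other rows of ones. Let $\hat S=0$, and assume (A2). Although $X$ has rank one, for every $p\ge2$,*
$$\cos\phi_2\ge\tfrac23-o(1).$$

*Proof* Take $\nu$ and $H_a$ from the all-ones matrix, and put $K_1=I+e_1e_1^*$. Then $M_a=K_1H_aK_1+D$, where $D$ is the dilation of $X/\nu$ and $\theta_1=\infty$. Repeat the proof of Lemma 4.3 with $R=\{1\}$. By Lemma 4.2, $J$ intertwines $K_1$ with $I+\delta\delta^*\otimes e_1e_1^*$.

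We obtain (8) with a different error block: on its root $a$-ray, the first edge of $L_0$ has weight two. The spectral measure of this ray at $e_0$ has Stieltjes transform $1/(x-4g)$, where $x=g+1/g$. It has atoms of mass $1/3$ at $\pm4/\sqrt3$.

The matrix $Y_a/\nu$ differs by rank at most two from a matrix of norm $2+o(1)$. Thus the left inequality of (10) holds with $c=2$. For small $\varepsilon$, the signal blocks and the error block of $\hat F_-$ are tree operators with parameters $(0,1-o(1))$ and $(0,2/3)$, respectively. Hence the spectral measures of the upper block of $F_-$ at $u_1$ and $e_1$ tend to $\eta_{0,1}$ and $\eta_{0,2/3}$, and the cross terms vanish. These measures have atoms at $2$ and $5/3$. The rank argument in the proof of Theorem 4.1 gives $\lambda_2(T)\ge5/3-o(1)$. □

For masks that are not edited by an exclusion step, Assumption 4.1 of [1] can therefore fail for an incoherent matrix without any errors.

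## 5 Numerical values

Table 1 evaluates formulas (1), (4) and (5). Its entries are limiting values, not simulation results. The fifth column is the squared correlation with the true singular vector at $\theta=1$, where keeping $o(n)$ vectors gives zero.

**Table 1** Thresholds for selected subspace sizes

| Masks $m$ | $t$ | $\alpha$ | $\theta_c^2$ | $b$ at $\theta=1$ | $m^{-1/2}$ |
|---|---|---|---|---|---|
| 2 | 0.6 | 0.011 | 0.80 | 0.22 | 0.71 |
| 5 | 1.2 | 0.085 | 0.52 | 0.59 | 0.45 |
| 10 | 1.4 | 0.132 | 0.37 | 0.78 | 0.32 |
| 100 | 1.8 | 0.263 | 0.12 | 0.97 | 0.10 |

The last column is the squared threshold for the SVD of $m$ concatenated error-free matrices [8]. At $t=1.9$, the constant in (7) is about $1.154$. For many masks, the subspaces alone thus come within $16\%$ of that benchmark.

## 6 Discussion

The additional singular vectors of twin completion do more than absorb errors. Below the usual threshold, none of them is individually correlated with a weak component. Their span still holds more of it than a random subspace would, and the comparison of masks extracts this excess exactly under condition (1).

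The results concern one twin step with independent masks and no exclusion of elements. They do not establish convergence of the full iteration of [1], and they require $\rho n\gg\log^4n$ instead of $\rho n\asymp\log n$. Optimality is proved for two masks and among rules that see only the subspaces. If all elements are available and free of errors, averaging the $Y_a$ reduces the noise level by $\sqrt m$ and gives the lower threshold $\theta^2=1/m$. The law for unbalanced matrices is not determined here, and Proposition 4.2 shows that it must be different.
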